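# Pairwise Consistency and the Lovász Number: Integrating High-Dimensional Measurements with Randomly Placed False Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against false measurements compares neighboring sources in a network, chooses weights from their discrepancies, and averages. We determine how accurate this can be on a given network. Each of $N$ sources measures the same vector in $\mathbb R^n$ with isotropic Gaussian noise of known variance. Each is independently taken over by an adversary with a fixed probability $\epsilon<1/2$. Let $\theta$ be the Lovász number of the complement of the network, weighted by the precisions. Assume that $n$ is at least a constant times the maximum degree, and that $\theta$ is at least a constant times $\kappa^2\log^2N$ times the largest precision, where $\kappa$ is the ratio of the extreme variances. Then the best achievable squared error is of order $n/\theta$, with constants depending only on $\epsilon$. The lower bound shows that false sources can drift by order $\sqrt{n/\theta}$ without changing any discrepancy. A semidefinite program attains the upper bound. The degrees need not be balanced.

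## 1 Introduction

Independent measurements are optimally combined by the best linear unbiased estimator (BLUE), whose precision is the sum of their precisions. One false measurement can ruin it. Hua and Wu [13] therefore test neighboring sources of a Markov network for consistency, remove each source that disagrees with most of its neighbors, and integrate the rest. They suggest that majority voting may be the best available rule. They also observe that it can fail when the degrees are unbalanced, and leave that case open.

This raises two questions. (a) Which property of a network determines how well its pairwise comparisons protect the estimate? (b) Which rule makes the best use of those comparisons?

We answer both, up to constant factors, for high-dimensional isotropic Gaussian measurements and randomly placed false sources. The property is a weighted Lovász number $\theta$. When the dimension exceeds a constant times both the maximum degree and $\log N$, no rule achieves a precision of larger order than $\theta$. If $\theta$ also exceeds the largest precision by a factor of order $\kappa^2\log^2N$, a polynomial-time rule achieves that order.

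For equal variances, $\theta$ is thus the effective number of sources. At degree $\Delta$, it is $2$ for a bipartite network, about $\sqrt\Delta$ for a random one, and $\Delta+1$ for a clique. Balanced degrees therefore say little about accuracy.

Several earlier methods also screen measurements by pairwise comparisons, including consistent-set maximization [19] and Krum [5]. El Mhamdi et al. [11] showed that particular rules of this type leave an attacker room of order $\sqrt n$. Our lower bound applies to all such rules. High-dimensional robust mean estimators [9, 15] avoid this loss, but they use the whole sample, which corresponds to the complete network. Alon et al. [1] study arbitrary networks with noiseless binary tests. To our knowledge, the dependence of the estimation error on the network has not been determined before. Our corruption model, and the idea of constraining the discarded set spectrally, come from Chen et al. [6, 7].

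## 2 Formulation of integration from pairwise scores

Let $G$ be a graph on $N\ge2$ sources, with edge set $\mathcal E$ and maximum degree $\Delta$. The clean measurement of source $i$ is

$$x+\sigma_i\xi_i,\qquad \xi_i\sim N(0,I_n)\ \text{independent}.$$

A common known covariance shape reduces to this case by whitening. Write $\pi_i=\sigma_i^{-2}$ for the precisions and $\kappa=\pi_{\max}/\pi_{\min}$.

Each source belongs to the *false set* $F$ with probability $\epsilon$, independently of the other sources and of the noise. An adversary who sees $x$, $F$ and all the noise chooses the reports $z_i$ for $i\in F$. The other sources are *normal* and report their clean measurements. The *scores* are

$$d_{ij}=|z_i-z_j|^2,\qquad \{i,j\}\in\mathcal E.$$

**Definition 2.1** A *pairwise rule* computes real weights $w_i$ with $\sum_iw_i=1$ from the scores, and returns $\hat x=\sum_iw_iz_i$. It may use $G$, $\pi$, $n$, $\epsilon$, independent random coins and unlimited computation.

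In this model, the two-source criterion of [13] compares $d_{ij}$ with $4n(\sigma_i^2+\sigma_j^2)$. That test, followed by any vote and the BLUE of the survivors, is a pairwise rule. A scheme that sets its weights by $r$ rounds of local communication, invariantly under rigid motions, is a pairwise rule on the power graph $G^{2r}$.

Below, $\|\cdot\|$ is the operator norm, $\circ$ is the entrywise product, and $\preceq$ is the positive semidefinite (PSD) order.

## 3 The precision of a network

**Definition 3.1** Let $\theta$ be the maximum of $\lambda_{\max}(X)$ over PSD matrices $X$ with $X_{ii}=\pi_i$ and $X_{ij}=0$ for distinct nonadjacent $i,j$.

This is the weighted Lovász number of the complement of $G$ [16; 12, §9.3]. An optimal $X$ can be computed by semidefinite programming. We also use its dual form from the same references:

$$\theta=\min\{\lambda_{\max}(M): M=M^T,\ M_{ij}=\sqrt{\pi_i\pi_j}\text{ if } i=j\text{ or }\{i,j\}\in\mathcal E\}.\tag{1}$$

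**Theorem 3.2** There is an absolute constant $C$, and for each $\epsilon\in(0,1/2)$ a constant $C_\epsilon$, such that the following hold for all networks and precisions.

(a) If $n\ge C(\Delta+\log(N/\epsilon))$, there is an adversary against which every pairwise rule satisfies

$$|\hat x-x|^2\ge\frac{\epsilon^2}{60}\cdot\frac n\theta$$

with probability at least $\epsilon/4$.

(b) If $n\ge2\Delta$ and $\theta\ge C_\epsilon\kappa^2\pi_{\max}\log^2N$, the polynomial-time pairwise rule of Section 5 satisfies

$$|\hat x-x|^2\le C_\epsilon\frac n\theta$$

with probability at least $1-1/N$, against all adversaries simultaneously.

The proofs are in Apps. C and D. Some remarks help to read the theorem.

- On the complete network, $\theta=\sum_i\pi_i$, the precision of the BLUE. On the empty network, $\theta=\pi_{\max}$, the precision of covariance intersection [14]. All other networks lie between these values.

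- If the condition on $\theta$ in (b) fails, part (a) still applies under its own hypothesis. It then limits the gain over one normal source to order $\kappa^2\log^2N$.

- Part (a) needs some bound on the degree. A complete bipartite network with unit variances has $\theta=2$. If both sides grow while $n$ stays fixed, its scores determine all reports up to congruence with high probability, by [22] and trilateration. A pairwise rule can then return a Tukey median, whose error for $\epsilon<1/3$ is bounded independently of $n$ [10].

## 4 Undetectable falseness

The lower bound rests on the fact that false sources can lie while reproducing every clean score exactly. Let $e$ be the first coordinate vector of $\mathbb R^n$.

**Theorem 4.1** Fix any set $F$. Let $q\ge\max(1,\log N)$ and $n\ge C(\Delta+q)$. With probability at least $1-4\exp(-q)$ over the noise, the following holds. For all numbers $h_i$ with

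$$|h_i|\le\tfrac15\sqrt{n/\theta}\qquad(i\in F),$$

there are reports $z_i$, $i\in F$, such that $\langle z_i-x,e\rangle=h_i$ and every score equals its clean value.

The difficulty is that $N$ may be far larger than $n$, so a PSD Gram matrix need not be realizable in $\mathbb R^n$. The next lemma overcomes this.

For a real function $B$ on the edges inside $F$, let $\nu(B)$ be the least $s\ge0$ such that each of $B$ and $-B$ agrees on those edges with a PSD matrix whose diagonal entries are at most $s$.

**Lemma 4.2** Let $n\ge4(\Delta+2)$, let $y_1,\dots,y_N\in\mathbb R^n$, and let $D_i\ge3\nu(B)$ for $i\in F$. The vectors indexed by $F$ can be moved so that:

- $\langle y_i,y_j\rangle$ increases by $B_{ij}$ on edges inside $F$ and is unchanged on all other edges;
- for $i\in F$, $|y_i|^2$ increases by $D_i$ and $\langle y_i,e\rangle$ is unchanged.

Both proofs are in App. B. The lemma accumulates the second-order effects of many small steps, an idea found in Nash's embedding construction [20]. As in Bansal's walk [3], a PSD matrix sets the covariance of each step.

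For example, take unit precisions and $F$ equal to all nodes, and start from $y_i=(1+3\theta)^{-1/2}e$. The lemma gives unit vectors in $\mathbb R^{4\Delta+8}$ that are orthogonal along edges and all have first coordinate $(1+3\theta)^{-1/2}$. The low-dimensional orthogonal representations of [17] do not control this coordinate. General rank reduction [4] controls it in dimension of order $\sqrt{N\Delta}$.

## 5 Robust integration

Let $r_i=z_i-x$. If $X$ is as in Definition 3.1, the matrix with entries $X_{ij}\langle r_i,r_j\rangle$ involves only norms and inner products along edges. A common drift of many sources nevertheless gives it a large eigenvalue. The rule estimates this matrix and uses it to constrain the weights.

Rescale so that $\pi_{\max}=1$. Put

$$\alpha=\tfrac12(\epsilon+\tfrac12),\qquad L=C_1\log N,\qquad k=\lceil\kappa^2L^2\rceil.$$

The constants $C_1,C_2,C_3$ depend only on $\epsilon$ and are fixed in App. D.

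**1. Preparation.** Let $U$ be the set of nodes of degree at least $k$. From now on, $X$ is the principal submatrix on $U$ of an optimal matrix in Definition 3.1. Let $\theta'$ be its largest eigenvalue and $\psi$ a corresponding unit eigenvector. Obtain $P$ from $X$ by replacing each eigenvalue $\lambda$ by $\min(\lambda/L,1)$. Let $p_i$ be the columns of $P^{1/2}$.

**2. Coarse discrimination.** For each $i\in U$, fix in advance a set $\mathcal N_i$ of $k$ neighbors. Compute

$$m_i=\operatorname*{median}_{j\in\mathcal N_i}\,(d_{ij}-n\sigma_j^2),\qquad S=\{i\in U:m_i\le3\kappa n\}.$$

With $d_{ii}=0$, form the $S\times S$ matrices

$$Q_{ij}=\tfrac12X_{ij}(m_i+m_j-d_{ij}),\qquad \hat Q=Q+C_2n\,(I+X_S^2/L^2),$$

where $X_S$ is the principal submatrix of $X$ on $S$. Only observed scores are needed, since $X$ vanishes on nonadjacent pairs.

**3. Integration.** Find a random $S\times U$ matrix $K$ and PSD matrices $W_i,R_i$, $i\in S$, such that

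$$\psi_S^T\,\mathbb E[K]\,\psi=1,\tag{2}$$

$$\mathbb E[Kp_ip_i^TK^T]\preceq W_i+R_i+2\,\mathbf 1_i\mathbf 1_i^T\qquad(i\in S),\tag{3}$$

$$\sum_iW_i\preceq\alpha\,\mathbb E[KK^T],\tag{4}$$

$$\sum_iR_i+\mathbb E[K(I-P)K^T]\preceq C_3n\,\hat Q^{-1}.\tag{5}$$

Here $\mathbf 1_i$ is the $i$th coordinate vector. Only the first two moments of $K$ occur, and every PSD moment matrix is realized by a Gaussian. This is therefore a semidefinite program of size polynomial in $N$. Return

$$w_i=\psi_i\,(\mathbb E[K]\psi)_i\quad(i\in S),\qquad w_i=0\quad(i\notin S).$$

By (2), the weights sum to one. If $\hat Q$ is not positive definite or the program is infeasible, return uniform weights.

One can read $Kp_i$ as the coefficients of a prediction of source $i$ from all the sources. The matrix $R_i$ accounts for its residual if the source is kept, and $W_i$ accounts for discarding it. Constraint (4) allows less than half to be discarded in any direction.

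## 6 Illustrative examples

Take unit variances, a fixed $\epsilon$, and $n\ge C(\Delta+\log(N/\epsilon))$.

**Planar and bipartite networks.** The number $\theta$ is at most the chromatic number [16]. These networks therefore gain only a constant factor over one normal source, however many sources they contain.

**Random networks.** For $G(N,p)$ with $C'_\epsilon\log^4N\le Np\le N/2$, the number $\theta$ has order $\sqrt{Np}$ with high probability [8]. The optimal squared error then has order $n/\sqrt\Delta$.

**Networks without triangles.** Suppose $G$ is regular, with adjacency matrix $A$ and least eigenvalue $-\lambda$. The choice $X=I+A/\lambda$ gives $\theta\ge1+\Delta/\lambda$. Nonbipartite Ramanujan graphs of large girth [18] thus have $\theta\ge\sqrt\Delta/2$. When $\Delta\ge C'_\epsilon\log^4N$, our rule attains squared error $O(n/\sqrt\Delta)$, although no clique has more than two sources.

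**Cliques.** Every network has $\theta\le\Delta+1$, and a clique attains this bound. Up to constants, no network of degree $\Delta$ does better than the BLUE of $\Delta+1$ normal sources.

**Majority voting.** Let every false source report $x+\sqrt n\,e$. With high probability all scores are below $8n$, so the two-source criterion of [13] accepts every edge. Voting removes nothing, and for large $N$ the BLUE has squared error about $\epsilon^2n$. Under the hypotheses of Theorem 3.2(b), this exceeds the optimum by a factor of order $\theta$.

## 7 Conclusions and future work

Under the hypotheses of Theorem 3.2, the weighted Lovász number is, up to constants, the precision that pairwise comparisons can protect against a fixed rate of false sources. One semidefinite program attains it on balanced and unbalanced networks alike.

Several problems remain. We have not determined the dependence on $\epsilon$ as $\epsilon\to0$, or whether the logarithmic condition in (b) is needed. Our rule processes the scores centrally. The theorem does not cover covariances of different shapes or degrees above the dimension, and so it does not apply to the low-dimensional trackers of [13].

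## A A norm bound

We use the standard fact that, for $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2\exp(-t^2/2)$.

We also use the following bound from [2]. Suppose a matrix with at most $N$ rows and columns has independent centered Gaussian entries of variance at most one, with at most $\Delta$ nonzero variances in each row and column. Then its expected norm is at most $C\sqrt{\Delta+\log N}$. By Gaussian concentration, its norm has $L^q$ norm at most $C\sqrt{\Delta+q}$ for $q\ge\max(1,\log N)$.

**Lemma A.1** Let $g_i\in\mathbb R^n$ be independent centered Gaussian vectors with covariances $\preceq I$. Let $M$ be symmetric and supported on $\mathcal E$, with $|M_{ij}|\le1$. If $q\ge\max(1,\log N)$ and $n\ge\Delta+q$, then with probability at least $1-\exp(-q)$,

$$\big\|(M_{ij}\langle g_i,g_j\rangle)_{ij}\big\|\le C\sqrt{n(\Delta+q)}.$$

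**Proof** Let $T$ be a uniformly random set of nodes. The matrix equals twice the average over $T$ of its restriction to pairs separated by $T$. By convexity, it suffices to bound the $L^q$ norm of its $T\times T^c$ block for fixed $T$.

Condition on the $g_j$ with $j\notin T$. Let $s$ be the maximum over $i$ of the norm of the matrix whose columns are the $g_j$ with $j\sim i$ and $j\notin T$. The rows of the block are independent centered Gaussians, and row $i$ has covariance $\preceq s^2\operatorname{diag}(M_{ij}^2)_j$.

Adding an independent centered Gaussian matrix can only increase the $q$th moment of the norm. By the bound from [2], the conditional $L^q$ norm is therefore at most $Cs\sqrt{\Delta+q}$. The same comparison and the singular value bound give

$$(\mathbb Es^q)^{1/q}\le N^{1/q}\,C(\sqrt n+\sqrt\Delta+\sqrt q)\le C'\sqrt n.$$

Markov's inequality finishes the proof. ∎

## B Proofs of Lemma 4.2 and Theorem 4.1

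The function $\nu$ is a seminorm. Regard $B$ as a symmetric matrix that vanishes off the edges. Then

$$\nu(B)\le\|B\|,\qquad \nu(B\circ M)\le\nu(B)\max_iM_{ii}\ \ \text{for PSD }M,\qquad \nu\big((\sqrt{\pi_i\pi_j})\big)\le\theta.\tag{6}$$

The first bound uses the matrices $\|B\|I\pm B$. The second follows from the Schur product theorem. For the third, use $\sqrt\pi\sqrt\pi^{\,T}$ for the positive sign, and $\theta I-M$ with $M$ optimal in (1) for the negative sign.

**Proof of Lemma 4.2** Put $r=\Delta+2$. We move the vectors in $m$ steps.

At each step, for $i\in F$, let $\Pi_i$ be the orthogonal projection onto an $r$-dimensional subspace containing $e$, the current $y_i$, and the current vectors of all neighbors of $i$. Then

$$\operatorname{tr}\big((I-\Pi_i)(I-\Pi_j)\big)=(n-2r)(1+M_{ij}),\qquad M_{ij}=\frac{\operatorname{tr}(\Pi_i\Pi_j)}{n-2r}.$$

The matrix $M$ is PSD with diagonal at most $1/2$. Expanding $1/(1+M_{ij})$ as a geometric series and applying (6) gives

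$$\nu\big((B_{ij}/(1+M_{ij}))\big)\le2\nu(B)\le D_i/(1+M_{ii}).$$

After increasing diagonal entries if necessary, we obtain a PSD matrix $\Omega$ with $\Omega_{ij}=B_{ij}/(1+M_{ij})$ on edges inside $F$ and $\Omega_{ii}=D_i/(1+M_{ii})$.

Take jointly Gaussian centered vectors $g_i$ with

$$\mathbb E\,g_ig_j^T=\frac{\Omega_{ij}}{m(n-2r)}\,I,$$

and move $y_i$ by $\delta_i=(I-\Pi_i)g_i$. Set $\delta_j=0$ outside $F$.

The step leaves $\langle y_i,e\rangle$ unchanged. If $i=j$ or $i\sim j$, it changes $\langle y_i,y_j\rangle$ by exactly $\langle\delta_i,\delta_j\rangle$. This is zero on edges not inside $F$. Its mean is $B_{ij}/m$ on edges inside $F$, and $D_i/m$ for $i=j\in F$. The sum of the variances of these changes is at most $c/m^2$, where $c$ depends only on $N$, $n$ and the $D_i$.

Let $u_t$ be the vector of accumulated deviations from these means after $t$ steps. Given the first $t$ steps, we have $\mathbb E|u_{t+1}|^2\le|u_t|^2+c/m^2$. At each step, fix an outcome that satisfies this bound. Then $|u_m|^2\le c/m$.

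The final configurations are bounded as $m\to\infty$. Any limit point has the required properties. ∎

**Proof of Theorem 4.1** We seek reports $z_i=x+\sigma_iy_i$, with $y_j=\xi_j$ outside $F$. It suffices that the $y_i$ have the same norms and the same inner products along edges as the $\xi_i$, and that $\langle y_i,e\rangle=h_i\sqrt{\pi_i}$ for $i\in F$.

*Edges to normal sources.* Split the coordinates as $\mathbb R^n=\mathbb Re\oplus\mathcal A\oplus\mathcal B$, where both blocks have dimension at least $(n-2)/2$. For $i\in F$, let $\Xi_i$ have as columns the $\xi_j$ of the normal neighbors of $i$. Let $\Xi_i^{\mathcal A}$ and $\Xi_i^{\mathcal B}$ be its projections onto the two blocks.

For $C$ large, with probability at least $1-\exp(-q)$, the following hold for every $i\in F$:

- $\|\Xi_i\|\le2\sqrt n$ and $|\Xi_i^Te|\le\sqrt n/2$;
- $\Xi_i^{\mathcal A}$ and $\Xi_i^{\mathcal B}$ have smallest singular value at least $\sqrt n/2$.

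Condition on normal noise with these properties.

Let $a_i$ be the shortest vector in $e+\mathcal A$ with $\Xi_i^Ta_i=0$. Let $b_i$ be the shortest vector in $\mathcal B$ with $\Xi_i^Tb_i=\Xi_i^T\xi_i$. Then $|a_i|^2\le2$. Moreover, $b_i$ is the image of $\xi_i$ under a fixed linear map of norm at most $4$ and rank at most $\Delta$.

Start from

$$y_i=h_i\sqrt{\pi_i}\,a_i+b_i\qquad(i\in F).$$

These vectors have the required first coordinates and the required inner products with normal neighbors.

*Edges inside $F$.* Since $a_i\perp b_j$ for all $i,j$, the remaining deficits are

$$B_{ij}=\langle\xi_i,\xi_j\rangle-\langle b_i,b_j\rangle-\sqrt{\pi_i\pi_j}\,\langle h_ia_i,h_ja_j\rangle,$$

$$D_i=|\xi_i|^2-|b_i|^2-\pi_ih_i^2|a_i|^2.$$

Apply Lemma A.1 to the $\xi_i$ and to the $b_i/4$. For $C$ large, the first two terms of $B$ have total norm at most $0.05n$, except with probability $2\exp(-q)$. By (6), the third term has $\nu$ at most $2\theta\max_ih_i^2\le0.08n$. Hence $\nu(B)\le0.13n$.

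Except with probability $\exp(-q)$, all $i\in F$ satisfy $|\xi_i|^2\ge0.8n$ and $|b_i|^2\le0.1n$. Since $\pi_i\le\theta$, we get $D_i\ge0.62n\ge3\nu(B)$.

None of these events depends on $h$. Lemma 4.2 completes the proof. ∎

## C Proof of Theorem 3.2(a)

Let $\ell=\lceil1/\epsilon\rceil\le3/(2\epsilon)$ and $h=\frac15\sqrt{n/\theta}$. The adversary thins $F$ to a random set $F'$ of rate $1/\ell$ and draws a uniform sign $s$. It applies Theorem 4.1 to $F'$, with $q=\log(24N/\epsilon)$ and $h_i=sh$. All other reports stay clean.

If the event of that theorem fails, which has probability at most $\epsilon/6$, the adversary changes nothing. The reports solve polynomial equations, so they can be selected measurably.

In every case the scores equal the clean scores. The weights of any pairwise rule are therefore independent of $(F',s)$.

Now $F'$ is distributed as one class of a uniformly random partition into $\ell$ classes. Since the weights sum to one, some class has total weight at least $1/\ell$. By symmetry,

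$$\Pr\Big(\sum_{i\in F'}w_i\ge1/\ell\Big)\ge1/\ell\ge2\epsilon/3.$$

When the attack is carried out,

$$\langle\hat x-x,e\rangle=\sum_{i\notin F'}w_i\sigma_i\langle\xi_i,e\rangle+sh\sum_{i\in F'}w_i.$$

The first sum does not depend on $s$. If $F'$ has weight at least $1/\ell$, then at least one of the two signs gives absolute value at least $h/\ell$.

Thus, with probability at least $\frac12(2\epsilon/3-\epsilon/6)=\epsilon/4$,

$$|\hat x-x|^2\ge\frac{h^2}{\ell^2}\ge\frac{\epsilon^2n}{60\,\theta}.\qquad∎$$

## D Proof of Theorem 3.2(b)

In this appendix, $C$ denotes constants that depend only on $\epsilon$ and not on $C_1$. Once $C_1$ is fixed, choose $C_\epsilon$ so that the hypothesis implies $\theta\ge2k$.

The optimal matrix of Definition 3.1 has entries bounded by one. Its row sums give $\theta\le\Delta+1$, so $k\le\Delta\le n/2$. They also show that its principal submatrix outside $U$ has norm at most $k$. The norm of a PSD matrix is at most the sum of the norms of two complementary principal submatrices. Hence

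$$\theta'\ge\theta-k\ge\theta/2\ge L,\qquad P\psi=\psi.$$

Put $H=U\setminus F$, and let $\Gamma_{ij}=X_{ij}\langle r_i,r_j\rangle$. Write $\Gamma_H$ and $\Gamma_S$ for its principal submatrices. Call a source $j$ *typical* if it is normal and $\big||\xi_j|^2-n\big|\le C\sqrt n$. By Chebyshev's inequality, we can choose this constant so that a source is atypical with probability at most $(\epsilon+\alpha)/2$.

**Step 1: the random events.** For $C_1$ large, the following hold together with probability at least $1-1/N$.

1. $\sum_{i\in F\cap U}p_ip_i^T\preceq\alpha I$.
2. $|\xi_j|^2\le2n$ for all $j$, and for each $i\in U$ the matrix with columns $\xi_j$, $j\in\mathcal N_i$, has norm at most $3\sqrt n$.
3. Each $\mathcal N_i$ contains at most $\alpha k$ atypical sources.
4. $\|\Gamma_H\|\le Cn$.

For (1), note that $|p_i|^2=P_{ii}\le X_{ii}/L\le1/L$ and that the sum has mean $\epsilon P\preceq\epsilon I$. The matrix Chernoff inequality [21] bounds the failure probability by $N\exp(-L[\alpha\log(\alpha/\epsilon)-\alpha+\epsilon])$.

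Events (2) and (3) follow from the Gaussian bounds and Hoeffding's inequality.

For (4), apply Lemma A.1 to the clean noise with $q=3\log N$ and $M_{ij}=\sigma_i\sigma_jX_{ij}$ off the diagonal. The diagonal is bounded by (2).

These events depend only on $F$ and the clean noise. The rest of the proof is deterministic and holds for all false reports.

**Step 2: the estimate $\hat Q$.** For a normal $j\in\mathcal N_i$,

$$d_{ij}-n\sigma_j^2-|r_i|^2=\sigma_j^2(|\xi_j|^2-n)-2\sigma_j\langle r_i,\xi_j\rangle.$$

By event (2), $\sum_{j\in\mathcal N_i}\langle r_i,\xi_j\rangle^2\le9n|r_i|^2$. So fewer than $(1/2-\alpha)k$ of these inner products exceed $C|r_i|\sqrt{n/k}$ in absolute value.

By event (3), more than half of $\mathcal N_i$ is typical and obeys this bound. Using $\sigma_j^2\le\kappa$ and $k\le n$, we obtain

$$\big|m_i-|r_i|^2\big|\le\frac C{\sqrt k}\,(\kappa n+|r_i|^2).$$

Take $C_1$ large enough that $C/\sqrt k\le1/5$. Then $H\subseteq S$, and every $i\in S$ has $|r_i|^2\le4\kappa n$. Consequently the errors $\eta_i=m_i-|r_i|^2$ satisfy $|\eta_i|\le C_2n/L$ on $S$, for a suitable $C_2$.

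We have $Q_{ij}-\Gamma_{ij}=X_{ij}(\eta_i+\eta_j)/2$. Therefore, for every $c\in\mathbb R^S$,

$$|c^T(Q-\Gamma_S)c|\le\frac{C_2n}L|c|\,|X_Sc|\le\frac{C_2n}2\Big(|c|^2+\frac{|X_Sc|^2}{L^2}\Big).$$

It follows that $\hat Q$ is positive definite and

$$\Gamma_S\preceq\hat Q.\tag{7}$$

With event (4), it also follows that

$$c^T\hat Qc\le Cn\big(|c|^2+|Xc|^2/L^2\big)\quad\text{for }c\text{ supported on }H.\tag{8}$$

**Step 3: the program is feasible.** Let $Y$ be the diagonal indicator matrix of $H$ on $U$. Put

$$Z=I-P+P^{1/2}YP^{1/2}=I-\sum_{i\in F\cap U}p_ip_i^T.$$

By event (1), $Z\succeq I/2$. Take the deterministic matrix $K=YP^{1/2}Z^{-1}$. Its nonzero rows lie in $H\subseteq S$, so we may view it as an $S\times U$ matrix. It satisfies $\|K\|\le2$ and

$$P^{1/2}K=I-(I-P)Z^{-1}.\tag{9}$$

Since $P\psi=\psi$, equation (9) gives constraint (2).

For $i\in S\cap F$, take $W_i=Kp_ip_i^TK^T$ and $R_i=0$. For $i\in H$, take $W_i=0$ and $R_i=2(\mathbf 1_i-Kp_i)(\mathbf 1_i-Kp_i)^T$. Constraint (3) holds because $(a+b)(a+b)^T\preceq2aa^T+2bb^T$. Constraint (4) follows from event (1).

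The left side of (5) equals $2J_1J_1^T+J_2J_2^T$, where

$$J_1=Y-KP^{1/2}Y,\qquad J_2=K(I-P)^{1/2}.$$

Both matrices have norm at most $3$ and columns supported on $H$.

Obtain $\Lambda$ from $X$ by replacing each eigenvalue $\lambda$ by $\max(\lambda,L)$. It commutes with $P$, and

$$X=\Lambda P,\qquad \Lambda(I-P)^{1/2}=L(I-P)^{1/2}.$$

Using (9), we find

$$XJ_1=L\,P^{1/2}(I-P)Z^{-1}P^{1/2}Y,$$

$$XJ_2=L\,P^{1/2}\big[I-(I-P)Z^{-1}\big](I-P)^{1/2}.$$

Each has norm at most $3L$. By (8), $\|\hat Q^{1/2}J_1\|^2$ and $\|\hat Q^{1/2}J_2\|^2$ are at most $Cn$. Constraint (5) therefore holds for a suitable $C_3$.

**Step 4: every feasible point is accurate.** Fix a unit vector $b\in\mathbb R^n$ and put

$$g_i=\sqrt{\theta'}\,\psi_i\langle b,r_i\rangle\qquad(i\in S).$$

We have $X\succeq\theta'\psi\psi^T$, and the Gram matrix of the $r_i$ dominates that of the numbers $\langle b,r_i\rangle$. The Schur product theorem gives $gg^T\preceq\Gamma_S$. By (7) and event (4),

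$$g^T\hat Q^{-1}g\le1,\qquad \sum_{i\in H}g_i^2\le Cn.$$

Let $\gamma=\mathbb E|K^Tg|^2$. Since $\sum_{i\in U}p_ip_i^T=P$,

$$\gamma=\sum_{i\in F\cap U}\mathbb E(g^TKp_i)^2+\sum_{i\in H}\mathbb E(g^TKp_i)^2+\mathbb E\,g^TK(I-P)K^Tg.$$

The first sum is at most $\alpha\gamma$ by event (1). By constraints (3)–(5), the other two terms total at most

$$\alpha\gamma+C_3n\,g^T\hat Q^{-1}g+2\sum_{i\in H}g_i^2.$$

As $2\alpha<1$, it follows that $\gamma\le Cn$. Finally,

$$\sqrt{\theta'}\,\langle b,\hat x-x\rangle=g^T\mathbb E[K]\psi\le\sqrt\gamma.$$

This holds for every unit $b$. Hence $|\hat x-x|^2\le Cn/\theta'\le2Cn/\theta$.

The feasible point of Step 3 is polynomially bounded, and $|g|^2\le4\kappa n\theta'$. Solving the semidefinite programs to inverse-polynomial accuracy therefore changes only the constants. ∎
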